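# A SHORT PROOF OF THE LEARNABILITY OF CONVOLUTIONAL NETWORKS WITH INFINITE DIMENSIONAL INPUT

Claude

*Autonomous unpublished manuscript*

## Abstract

Okumoto and Suzuki (2022) derived dimension-free approximation and estimation rates for dilated convolutional networks when the target has mixed or anisotropic smoothness in infinitely many variables. We give a short proof of these rates. A single piecewise linear map, applied repeatedly, computes the required products of cosines, and a single summable weight distributes the network among the frequency blocks. Neither Taylor expansions nor multiplication networks are needed, and the only imported result is Warren's bound on sign patterns. The argument also improves the exponent for $p<2$ and saves a logarithm. One case of the original statement, anisotropic smoothness with $p\ge2$, is false as printed. We give a counterexample and prove the corrected bound.

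## 1 Introduction

Convolutional neural networks (CNNs) are routinely trained on inputs that have more coordinates than there are observations. Classical nonparametric rates say little about this regime, because their exponents deteriorate with the dimension. Okumoto & Suzuki (2022), cited below as [OS], addressed it by taking inputs in $[0,1]^\infty$ and letting the smoothness of the target grow along the coordinates. Their main result is a polynomial rate for empirical risk minimization over CNNs (Theorems 10 and 14 of [OS]), with the corresponding approximation bounds (Theorems 9 and 13).

Their proof combines imported networks for cosines and for multiplication with a Nikol'skii inequality and an imported oracle inequality. Its counting arguments split according to the summability index $\theta$. We show that much less is needed. Our contributions are the following.

1. We prove the four theorems together, under the assumptions of [OS] and for their network classes. The whole argument is in Appendices A–C. It gives the stated bounds, or better ones, for mixed smoothness with any $p$ and for anisotropic smoothness with $p<2$.
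2. For anisotropic smoothness with $p\ge2$, the same proof gives the stated rate up to a factor $n^{o(1)}$. We do not prove the printed polylogarithmic factor, because it is false: for every such $p$ and every $\theta$, there is a class satisfying the assumptions on which no estimator attains it.

**Table 1:** Estimation rates up to powers of $\log n$. Here $v=(1/p-1/2)_+$, and $a_*$ is the effective smoothness defined in Section 2.2.

| Function class | Stated in [OS] | Proved here |
|---|---|---|
| mixed | $n^{-\frac{2(a_*-v)}{2(a_*-v)+1}}$ | $n^{-\frac{2a_*}{2a_*+1}}$ |
| anisotropic, $p<2$ | $n^{-\frac{2(a_*-v)}{2(a_*-v)+1}}$ | $n^{-\frac{2a_*}{2a_*+1}+o(1)}$ |
| anisotropic, $p\ge2$ | $n^{-\frac{2a_*}{2a_*+1}}$ (false in general) | $n^{-\frac{2a_*}{2a_*+1}+o(1)}$ |

## 2 Problem setting and notations

We write $\mathbb N_0^\infty$ and $\mathbb Z_0^\infty$ for the finitely supported sequences of nonnegative integers and of integers, and put $|s|=\sum_i s_i$. The norms $\|\cdot\|_p$ refer to the uniform product measure on $[0,1]^\infty$. Constants in $\lesssim$ and $\asymp$ may depend on the fixed parameters of the problem, including the smoothness sequence. They do not depend on $n$, $T$ or the target.

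### 2.1 The regression model

The data are $n$ independent copies $(X_i,y_i)$ of a pair satisfying
$$y=f^\circ(X)+\xi .$$
The law $P_X$ of $X$ has a bounded density with respect to the uniform product measure, and $\xi\sim N(0,\sigma^2)$ is independent of $X$. The risk of an estimator is $\mathrm E\|\hat f-f^\circ\|_{P_X}^2$, where $\|\cdot\|_{P_X}$ is the norm of $L^2(P_X)$.

### 2.2 Mixed and anisotropic smoothness

Put $\psi_0=1$ and, for $j\ge1$, $\psi_j(t)=\sqrt2\sin 2\pi jt$ and $\psi_{-j}(t)=\sqrt2\cos2\pi jt$. The functions $\psi_l(x)=\prod_i\psi_{l_i}(x_i)$, $l\in\mathbb Z_0^\infty$, are an orthonormal basis of $L^2$. Their indices are partitioned into the blocks
$$J_s=\{l:\lfloor2^{s_i-1}\rfloor\le|l_i|<2^{s_i}\text{ for all }i\},\qquad |J_s|=2^{|s|},\qquad s\in\mathbb N_0^\infty .$$
Let $\delta_s$ be the orthogonal projection onto the span of $\{\psi_l:l\in J_s\}$. For $1\le p,\theta<\infty$, define
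$$\|f\|_{\mathcal F^\gamma_{p,\theta}}=\Big(\sum_s2^{\theta\gamma(s)}\|\delta_sf\|_p^\theta\Big)^{1/\theta},\qquad v=\Big(\frac1p-\frac12\Big)_+ .$$
A positive sequence $a=(a_i)$ gives two choices of $\gamma$, each with its effective smoothness $a_*$:
$$\text{(mixed)}\quad\gamma(s)=\sum_ia_is_i,\quad a_*=\min_ia_i;$$
$$\text{(anisotropic)}\quad\gamma(s)=\max_ia_is_i,\quad a_*=\Big(\sum_ia_i^{-1}\Big)^{-1}.$$
In both cases $a_*|s|\le\gamma(s)$, and $a_i\le\gamma(s)$ whenever $s_i\ne0$.

**Assumption 1.** *The smoothness is mixed or anisotropic, $v<a_*$, $\|f^\circ\|_{\mathcal F^\gamma_{p,\theta}}\le1$ and $\|f^\circ\|_\infty\le B_f$. In the mixed case, the minimum of $a$ is attained at a single index $i_1$.*

**Assumption 2.** *For some $q,c>0$, one of the following holds.*

*(a) Polynomial increase: $a_i\ge ci^q$ for all $i$.*

*(b) Sparsity: $a_i\ge c\log i$ for all $i$, and the $j$-th smallest term of $a$ is at least $j^q$ for all $j$.*

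These are the hypotheses of [OS]. Uniqueness of $i_1$ is explicit there in case (a). In case (b) it is needed for their factor $\prod_{i\ne i_1}(1-2^{1-a_i/a_*})^{-1}$ to be finite. That factor depends only on $a$, and we absorb it into the constants. In both cases,
$$\#\{i:a_i\le t\}\lesssim t^{1/q}.\tag{1}$$

## 3 Relation to existing work

Approximation and estimation under increasing smoothness in infinitely many variables were studied without networks by Dũng & Griebel (2016) and Ingster & Stepanova (2011). In finite dimension, network rates for mixed and anisotropic Besov classes are due to Suzuki (2019) and Suzuki & Nitanda (2021), and were sharpened by Yang & Fan (2026). Their constants depend on the dimension. The setting of [OS] has been extended to Transformers (Takakura & Suzuki, 2023) and to infinite dimensional outputs (Nishimura & Suzuki, 2024). We know of no earlier simplification of the proof in [OS], so Table 2 compares ours with the original.

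**Table 2:** Ingredients of the two proofs.

| Step | [OS] | This paper |
|---|---|---|
| Cosines | Taylor, multiplication and sawtooth networks, from Perekrestenko et al. (2018) | one map, iterated |
| Products | multiplication networks, from Yarotsky (2017) | the same map |
| From $L^p$ to $L^2$ | inequality of Nessel & Wilmes (1978) | a variance computation |
| Sum over blocks | two lattice estimates; cases $\theta\le2$ and $\theta>2$; auxiliary smoothness $\gamma'$ | one weight for all $\theta$ |
| Estimation | parameter perturbation bounds and an imported oracle inequality | Warren's bound and one exponential moment |

Several of our ideas have predecessors. Computing cosines by successive rotations is the CORDIC method of Volder (1959). Repeated folding appears in Ben-Tal & Nemirovski (2001) and Telgarsky (2015). The closest network construction is that of Huybrechs (2025), who approximates sine and cosine by folding the argument and then unfolding the values. Our version has no unfolding stage, and it multiplies a stored number by a cosine, so that products are obtained by concatenation.

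The sampling step is Maurey's argument (Pisier, 1981; Barron, 1993). Dividing a budget among dyadic blocks is standard in nonlinear approximation (see Dũng et al., 2018). The two statistical lemmas are also standard, and we prove them for completeness. The first follows Bartlett et al. (1998; 2019). The second is an oracle inequality of the kind in Schmidt-Hieber (2020), obtained by offset symmetrization as in Liang et al. (2015).

## 4 Definition of the network classes

Let $\eta(t)=\max\{t,0\}$. The class $\Phi(L,W,S,B)$ consists of the scalar-valued networks made of $L$ affine maps separated by $\eta$. They have width at most $W$ and at most $S$ nonzero parameters, each bounded by $B$ in absolute value.

A convolution with filter $F$, filter width $W'$ and dilation $h$ acts on a multichannel sequence $z$ by
$$(\mathrm{Conv}_{h,F}\,z)_{c,k}=\sum_{c'}\sum_{j=1}^{W'}F_{c,c',j}\,z_{c',\,k+h(j-1)} .$$
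A *dilated CNN* applies $L'$ such layers to the one-channel input $x$. Layer $l$ has dilation $(W')^{l-1}$, has $C'$ output channels, and has filter entries bounded by $B'$. The first column of the result is passed to a network in $\Phi(L,W,S,B)$.

For $T\ge1$, let $\mathcal P_T$ be the class of dilated CNNs with
$$C'\asymp T^{1/q},\quad L\asymp\max\{T^{2/q},T^2\},\quad W\asymp T^{1/q}2^{T/a_*},\quad S\asymp T^{2/q}\max\{T^{2/q},T^2\}\,2^{T/a_*},$$
and with

- $L'=1$ and $W'\asymp T^{1/q}$ under Assumption 2(a);
- $L'\asymp T$ and $W'=3$ under Assumption 2(b).

The constants are taken sufficiently large, in the order listed. The bounds $B\ge2$ and $B'\ge1$ are arbitrary and may depend on $T$. The choice $B'=1$, $B\asymp(\sqrt2)^{T^{1/q}}$ gives the architectures of [OS]. Clipping all outputs to $[-B_f,B_f]$ gives the class $\bar{\mathcal P}_T$.

## 5 Approximation and estimation errors

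### 5.1 Approximation by fully connected networks

**Definition 3 (Cosine product).** *A cosine product of order $m\in\mathbb N$ is a function $c\prod_{j=1}^r\cos t_j(x)$ with $0\le r\le m$ and $|c|\le2^m$, in which each $t_j$ is affine and the absolute values of its coefficients, including the constant term, sum to at most $2^m$.*

These are the only functions that our networks have to compute.

**Theorem 4 (Networks for cosine products).** *Let $d,N\ge1$ and $L\ge14m^2$. Every sum of at most $N$ cosine products of order $m$ in $d$ variables is within $N2^{-m}$, uniformly on $[0,1]^d$, of a network in $\Phi(L,\,10dN,\,110d^2LN,\,2)$.*

The proof is in Appendix A. The intermediate bound of [OS] for a general $\gamma$ (their Theorem 7) is not needed below. We treat it in Appendix E.

### 5.2 Polynomially increasing and sparse smoothness

Call $b$ *admissible* if $0<b\le a_*$ in the mixed case, or $0<b<a_*$ in the anisotropic case.

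**Theorem 5 (Approximation error).** *Under Assumptions 1 and 2, for every admissible $b$ and every $T\ge1$,*
$$\inf_{f\in\mathcal P_T}\|f-f^\circ\|_2\lesssim2^{-bT/a_*}.$$

**Theorem 6 (Estimation error).** *Under Assumptions 1 and 2, let $b$ be admissible and $T=\frac{a_*}{2b+1}\log_2n\ge1$. Every minimizer $\hat f$ of $\sum_i(f(X_i)-y_i)^2$ over $\bar{\mathcal P}_T$ satisfies*
$$\mathrm E\|\hat f-f^\circ\|_{P_X}^2\lesssim n^{-\frac{2b}{2b+1}}(\log n)^{\frac2q+1}\max\{(\log n)^{4/q},(\log n)^4\}.$$

The proofs are in Appendices B and C. The restriction $T\ge1$ loses nothing, since the target and the estimator are bounded.

Taking $b=a_*-v$ gives Theorems 9, 10, 13 and 14 of [OS], with their choice of $T$ and with one logarithm fewer in the risk. This value of $b$ is admissible unless the smoothness is anisotropic and $p\ge2$. Larger values of $b$ give the improved rates in Table 1.

### 5.3 Anisotropic smoothness with $p\ge2$

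In this case [OS] claim the endpoint $b=a_*$. Their proof bounds the number of frequencies by $2^{\sum_i\lceil T/a_i\rceil}$ and then proceeds with $2^{T/a_*}$. Rounding costs only a constant in finite dimension, but here it accumulates over a growing number of coordinates. The next theorem shows that this loss cannot be avoided.

**Theorem 7 (The anisotropic endpoint).** *Let the smoothness be anisotropic, $2\le p<\infty$, $\theta\ge1$ and $q>1$.*

1. *Under Assumptions 1 and 2, Theorems 5 and 6 hold with $b=a_*$ after their bounds are multiplied by $\exp(CT^{1/q})$, for some constant $C$.*
2. *There is a nondecreasing sequence $a$ with $a_i\ge i^q$ and $a_*\ge2$, and a constant $c>0$, such that for uniform $P_X$ and infinitely many $n$,*
$$\inf_{\hat f}\sup_{f^\circ}\mathrm E\|\hat f-f^\circ\|_2^2\ge n^{-\frac{2a_*}{2a_*+1}}\exp\big(c(\log n)^{1/q}\big).$$
*The infimum is over all estimators, and the supremum is over all targets satisfying Assumption 1.*

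The proof is in Appendix D. The sequence in part 2 satisfies both versions of Assumption 2, for this $q$ and for every smaller one. It therefore refutes the anisotropic parts of Theorems 10 and 14 of [OS] for $p\ge2$, as uniform bounds over the class. By inequality (6) below, it also refutes the corresponding parts of their Theorems 9 and 13.

## 6 Conclusion

The dimension-free rates for dilated CNNs follow from one network construction and one allocation rule. The argument removes the loss $v$ from the exponent and needs no upper bound on the weights. It also shows that the anisotropic rate for $p\ge2$ requires, in general, a factor larger than every power of $\log n$. We have not determined the exact size of this factor for each individual sequence $a$.

## References

M. Anthony and P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

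A. R. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 1993.

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20, 2019.

P. L. Bartlett, V. Maiorov, and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10, 1998.

A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Mathematics of Operations Research*, 26, 2001.

D. Dũng and M. Griebel. Hyperbolic cross approximation in infinite dimensions. *Journal of Complexity*, 33, 2016.

D. Dũng, V. Temlyakov, and T. Ullrich. *Hyperbolic Cross Approximation*. Springer, 2018.

D. Huybrechs. On the algorithmic construction of deep ReLU networks. arXiv:2506.19104, 2025.

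Y. Ingster and N. Stepanova. Estimation and detection of functions from anisotropic Sobolev classes. *Electronic Journal of Statistics*, 5, 2011.

T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. In *COLT*, 2015.

R. Nessel and G. Wilmes. Nikolskii-type inequalities for trigonometric polynomials and entire functions of exponential type. *Journal of the Australian Mathematical Society*, 25, 1978.

Y. Nishimura and T. Suzuki. Minimax optimality of convolutional neural networks for infinite dimensional input-output problems and separation from kernel methods. In *ICLR*, 2024.

[OS] S. Okumoto and T. Suzuki. Learnability of convolutional neural networks for infinite dimensional input via mixed and anisotropic smoothness. In *ICLR*, 2022.

D. Perekrestenko, P. Grohs, D. Elbrächter, and H. Bölcskei. The universal approximation power of finite-width deep ReLU networks. arXiv:1806.01528, 2018.

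G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1981.

J. Schmidt-Hieber. Nonparametric regression using deep neural networks with ReLU activation function. *The Annals of Statistics*, 48, 2020.

T. Suzuki. Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces: optimal rate and curse of dimensionality. In *ICLR*, 2019.

T. Suzuki and A. Nitanda. Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. In *NeurIPS*, 2021.

S. Takakura and T. Suzuki. Approximation and estimation ability of Transformers for sequence-to-sequence functions with infinite dimensional input. In *ICML*, 2023.

M. Telgarsky. Representation benefits of deep feedforward networks. arXiv:1509.08101, 2015.

A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

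J. E. Volder. The CORDIC trigonometric computing technique. *IRE Transactions on Electronic Computers*, EC-8, 1959.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

Y. Yang and J. Fan. Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152, 2026.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94, 2017.

---

# Appendix

## A Proof of Theorem 4

For $t\in\mathbb R$, $z=u+\mathrm iw\in\mathbb C$ and a constant $h>0$, define the *fold* $(t,z)\mapsto(t',z')$ by
$$t'=|t|-h,\qquad z'=e^{\mathrm ih}(u+\mathrm iw^*),\qquad w^*=\tfrac12\big(|t+w|-|t-w|\big).$$
If $|t|\le2h$, then $|t'|\le h$. Since $w^*=\operatorname{sgn}(tw)\min\{|t|,|w|\}$, we have $|z'|\le|z|$ and
$$\big|\mathrm{Re}(z'e^{\mathrm it'})-\mathrm{Re}(ze^{\mathrm it})\big|=\big|w\sin t-w^*\sin|t|\big|=(|w|-|t|)_+\,|\sin t|\le|z|^2.\tag{2}$$
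Thus a fold halves the range of $t$ and, for small $z$, nearly preserves $\mathrm{Re}(ze^{\mathrm it})$.

**Error.** Put $\rho=2^{-5m}$. Start with $|t|\le2^m$ and a real $z=u$ with $|u|\le\rho$. Apply the $6m$ folds with $h=2^{m-1},2^{m-2},\dots,\rho$, and let $\tilde u$ be the real part of the final $z$. The final angle is at most $\rho$ in absolute value, so (2) gives
$$|\tilde u|\le\rho,\qquad|\tilde u-u\cos t|\le(6m+1)\rho^2.$$
To compute $c\prod_j\cos t_j(x)$, start from $u=\rho$, perform the update $u\mapsto\tilde u$ with $t=t_1(x),\dots,t_r(x)$ in turn, and multiply the result by $c/\rho$. The errors add because $|\cos|\le1$. Their total is at most $2^mm(6m+1)\rho\le2^{-m}$, since $m(6m+1)\le8^m$.

**Size.** Use $m$ doubling layers to form the $d+1$ nonnegative numbers $2^m(x,1)$, and copy them through the following layers. Every $t_j(x)$ and every $h$ is a linear combination of these numbers with coefficients in $[-1,1]$. A fold then takes one layer, with the eight further units
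$$\eta(\pm t),\quad\eta(\pm u),\quad\eta(\pm t\pm w)$$
and weights in $[-1,1]$. The final multiplication takes $6m$ doubling layers acting on $\eta(\pm u)$, followed by the output weights $\pm c2^{-m}$.

The depth is at most $m+6m^2+6m+1\le14m^2$, and the identity $u=\eta(u)-\eta(-u)$ pads it to $L$. Each layer has at most $d+9\le10d$ units and $(d+9)(d+10)\le110d^2$ parameters. Running $N$ such networks in parallel and adding their outputs proves the theorem. ∎

## B Proof of Theorem 5

We first approximate one frequency block with a given budget.

**Lemma 8.** *Let $g=\delta_sg$, $\|g\|_p\le1$, and let $M>0$ be real. There is a sum $\tilde g$ of at most $M$ cosine products of order $|s|+4$, in the variables $x_i$ with $s_i\ne0$, such that*
$$\|g-\tilde g\|_2\le2\,(2^{|s|}/M)^\nu\,\|g\|_p\qquad\text{for every }\nu\ge v.$$
*If $M\ge2^{|s|}$, one can take $\tilde g=g$.*

*Proof.* Each of the $2^{|s|}$ terms $\langle g,\psi_l\rangle\psi_l$, $l\in J_s$, is a cosine product of order $|s|+4$, with amplitude at most $\|g\|_1\|\psi_l\|_\infty^2\le2^{|s|}$. This settles the case $M\ge2^{|s|}$.

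Otherwise $R=2^{|s|}/M>1$, and it suffices to treat $\nu=v$. For $p\ge2$, take $\tilde g=0$. For $p<2$, we may assume by scaling that $\|g\|_p=1$. Split $g=g_1+g_2$, where $g_1=g\,\mathbf 1\{|g|^p\le R\}$. Then
$$\|g_1\|_2\le R^v,\qquad A:=\|g_2\|_1\le R^{v-1/2}\le1.$$
As $g=\delta_sg_1+\delta_sg_2$, it remains to approximate $\delta_sg_2$ within $R^v$. We may assume $A>0$.

The kernel of $\delta_s$ is $K_s(x,y)=\sum_{l\in J_s}\psi_l(x)\psi_l(y)=\prod_{i:s_i\ne0}D_{s_i}(x_i-y_i)$, where
$$D_j(t)=\sum_{\ell=2^{j-1}}^{2^j-1}2\cos2\pi\ell t=2^j\cos\big((3\cdot2^{j-1}-1)\pi t\big)\prod_{r=0}^{j-2}\cos(2^r\pi t).$$
The last identity holds because the numbers $2\ell$ are exactly the sums $3\cdot2^{j-1}-1+\sum_{r=0}^{j-2}\pm2^r$. Hence $K_s(\cdot,y)$ is a single cosine product of order $|s|+4$, and $\|K_s(\cdot,y)\|_2^2=K_s(y,y)=2^{|s|}$.

Draw $Y$ with density $|g_2|/A$ and put $Z=A\operatorname{sgn}(g(Y))K_s(\cdot,Y)$, so that $\mathrm EZ=\delta_sg_2$. Take $N=\lfloor M\rfloor\ge0$ independent copies and set $\tilde g=(Z_1+\dots+Z_N)/(N+1)$. Then
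$$\mathrm E\|\tilde g-\mathrm EZ\|_2^2=\frac{N\,\mathrm E\|Z-\mathrm EZ\|_2^2+\|\mathrm EZ\|_2^2}{(N+1)^2}\le\frac{A^22^{|s|}}{N+1}\le A^2R\le R^{2v}.$$
Some realization of $\tilde g$ therefore has the required accuracy. ∎

**Proof of Theorem 5.** Increasing $b$ strengthens the claim, so assume that $b>v$, and that $b=a_*$ in the mixed case. Put $k=T/a_*$ and $\epsilon=1/(2b+1)$, and define
$$\Delta_s=\big(\gamma(s)-b|s|\big)+(b-v)\,\big||s|-k\big|,\qquad\pi_s=2^{-\epsilon\Delta_s}.$$
Both summands of $\Delta_s$ are nonnegative. The weight $\pi_s$ will control both the cost and the error of block $s$.

*Step 1: $\sum_s\pi_s\lesssim1$, uniformly in $k$.* In the mixed case, $\gamma(s)-b|s|=\sum_{i\ne i_1}(a_i-b)s_i$. Summing first over $s_{i_1}$ gives
$$\sum_s\pi_s\le\frac2{1-2^{-\epsilon(b-v)}}\prod_{i\ne i_1}\frac1{1-2^{-\epsilon(a_i-b)}},$$
and the product converges by (1).

In the anisotropic case, let
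$$H(t)=\#\{s:\gamma(s)<t\}=\prod_i\lceil t/a_i\rceil.\tag{3}$$
Since $t^{-1}\log\lceil t/a_i\rceil\le1/a_i$ and $\sum_i1/a_i<\infty$, dominated convergence gives $H(t)=e^{o(t)}$. Moreover $\Delta_s\ge(1-b/a_*)\gamma(s)$, so
$$\sum_s\pi_s\le\sum_{j\ge0}H(j+1)\,2^{-\epsilon(1-b/a_*)j}<\infty.$$

*Step 2: allocation.* Assumption 1 gives $\|\delta_sf^\circ\|_p\le2^{-\gamma(s)}$, whatever the value of $\theta$. Apply Lemma 8 to $\delta_sf^\circ$ with $M=2^k\pi_s$, and call the result $\tilde g_s$. Choose $\nu=v$ if $|s|\ge k$, and $\nu=2b-v$ otherwise. In both cases $\nu(|s|-k)-\gamma(s)=-bk-\Delta_s$, and therefore
$$\|\delta_sf^\circ-\tilde g_s\|_2\le2\cdot2^{-bk}\,2^{-\Delta_s}\pi_s^{-\nu}=2\cdot2^{-bk}\,\pi_s^{2b+1-\nu}\le2\cdot2^{-bk}\,\pi_s.$$
By Step 1, $\tilde f=\sum_s\tilde g_s$ is a sum of $N\lesssim2^k$ cosine products, and $\|f^\circ-\tilde f\|_2\lesssim2^{-bk}$.

*Step 3: the fully connected part.* A block contributes only if $2^k\pi_s\ge1$, that is, if $\Delta_s\le(2b+1)k$. This forces $|s|\lesssim T$, and then $\gamma(s)\lesssim T$. So all the products have order $O(T)$ and use only the coordinates in $I=\{i:a_i\le C_0T\}$, for a constant $C_0$. By (1), $|I|\lesssim T^{1/q}$.

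Apply Theorem 4 with $m\asymp T$ at least as large as these orders and as $(b+1)k$. We obtain a network in $\Phi(L,W,S,2)$ that takes $(x_i)_{i\in I}$ as input and is within $N2^{-m}\lesssim2^{-bk}$ of $\tilde f$.

*Step 4: the convolutional part.* Under either version of Assumption 2, we have $|I|\le C'$ and $\max I\le(W')^{L'}$. Give each $i\in I$ its own channel, and write $i-1$ in base $W'$:
$$i-1=\sum_{l=1}^{L'}e_l\,(W')^{l-1},\qquad0\le e_l<W'.$$
In layer $l$, let this channel read its own predecessor (the input, if $l=1$) through a single filter entry $1$ at position $e_l+1$. This shifts the sequence by $e_l(W')^{l-1}$. The total shift is $i-1$, so the first entry of the channel is $x_i$. Composing with the network of Step 3 gives the required element of $\mathcal P_T$. ∎

## C Proof of Theorem 6

We use the bound of Warren (1968) in the form of Anthony & Bartlett (1999, Theorem 8.3). *If $p_1,\dots,p_M$ are real polynomials of degree at most $D\ge1$ in $P\le M$ variables, the vector $(\mathbf 1\{p_j>0\})_{j\le M}$ takes at most $2(2eMD/P)^P$ values.* In particular it takes at most $(11MD)^P$ values, which is also trivially true when $M<P$.

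**Lemma 9.** *For any $2n$ inputs, there is a set of at most $\mathcal N$ members of $\bar{\mathcal P}_T$ such that every member agrees with one of them within $1/n$ at all these inputs, where*
$$\log\mathcal N\lesssim\big(S+L'W'C'^2\big)\,L\,\log\big(nW(L+L')\big).\tag{4}$$

*Proof.* Pad the hidden layers to width $W$. Fix a set of at most $S$ positions that contains the nonzero parameters of the fully connected part; $(2LW^2)^S$ such sets cover all possibilities. Together with the filters, this leaves $P\le S+L'W'C'^2$ real parameters.

We partition the parameter space one layer at a time. On a cell where the activation patterns of the earlier layers are fixed at all the inputs, the at most $2nW$ preactivations of the next layer are polynomials in the parameters of degree at most $L+L'$. Split the cell according to which of them are positive. At the output layer, split instead according to the polynomials $f(x)-j/n$, for the $2n$ inputs $x$ and the integers $|j|\le nB_f$.

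By Warren's bound, each of these $L$ steps multiplies the number of cells by at most $(Cn^2W(L+L'))^P$, where $C$ depends only on $B_f$. Within a final cell, clipped outputs differ by at most $1/n$ at every input. Choose one member of the class from each cell that contains one. ∎

**Lemma 10.** *With $\mathcal N$ as in Lemma 9,*
$$\mathrm E\|\hat f-f^\circ\|_{P_X}^2\le4\inf_{f\in\bar{\mathcal P}_T}\|f-f^\circ\|_{P_X}^2+\frac4n\Big(4(\sigma^2+B_f^2)\log\mathcal N+5B_f+2\sigma\Big).$$

*Proof.* Let $X_1',\dots,X_n'$ be an independent sample from $P_X$. For $g=f-f^\circ$ with $f\in\bar{\mathcal P}_T$, put
$$V(g)=\sum_{i=1}^n\Big(\tfrac14g(X_i')^2-g(X_i)^2+2\xi_ig(X_i)\Big).$$
The function $\hat f-f^\circ$ minimizes $\sum_i\big(g(X_i)^2-2\xi_ig(X_i)\big)$, and for fixed $g$ this sum has mean $n\|g\|_{P_X}^2$. Hence
$$\tfrac n4\,\mathrm E\|\hat f-f^\circ\|_{P_X}^2\le n\inf_g\|g\|_{P_X}^2+\mathrm E\sup_gV(g).\tag{5}$$

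Generate each pair $(X_i,X_i')$ by drawing two points and ordering them with a fair coin. Condition on the $2n$ points. Restricting the supremum to the set of Lemma 9 costs at most $5B_f+2\sigma$ in expectation.

Fix $g$ from that set and let $\mu=1/(4(\sigma^2+B_f^2))$. Let $u,u'\in[0,4B_f^2]$ be the values of $g^2$ at the two points of the $i$-th pair. Integrating over the noise gives $\mathrm E_{\xi_i}e^{2\mu\xi_ig(X_i)}\le e^{\mu g(X_i)^2/2}$. Averaging over the coin, we find that the $i$-th factor of $\mathrm Ee^{\mu V(g)}$ is at most
$$\tfrac12\big(e^{\mu(u'/4-u/2)}+e^{\mu(u/4-u'/2)}\big)=e^{-\mu(u+u')/8}\cosh\frac{3\mu(u-u')}8\le1.$$
The last step uses $\cosh t\le e^{t^2/2}$ and $\mu(u-u')^2\le u+u'$. Jensen's inequality now gives
$$\mathrm E\max_gV(g)\le\mu^{-1}\log\sum_g\mathrm Ee^{\mu V(g)}\le\mu^{-1}\log\mathcal N,$$
and the claim follows from (5). ∎

**Proof of Theorem 6.** Clipping does not increase the distance to $f^\circ$, and $\|\cdot\|_{P_X}\lesssim\|\cdot\|_2$. Both architectures satisfy $L'W'C'^2\lesssim S$ and $\log(W(L+L'))\lesssim T$. Thus (4) and Lemma 10 give, for every $T\ge1$,
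$$\mathrm E\|\hat f-f^\circ\|_{P_X}^2\lesssim\inf_{f\in\mathcal P_T}\|f-f^\circ\|_2^2+\frac{2^{T/a_*}}n\,T^{2/q}\max\{T^{4/q},T^4\}\,(T+\log n).\tag{6}$$
Insert Theorem 5. For the stated $T$, both $2^{-2bT/a_*}$ and $2^{T/a_*}/n$ equal $n^{-2b/(2b+1)}$. ∎

## D Proof of Theorem 7

**Upper bound.** The $j$-th smallest term of $a$ is at least $cj^q$ for some $c>0$. With $D=(t/c)^{1/q}$, formula (3) and the inequality $D^r/r!\le e^D$ give
$$H(t)\le\prod_{j\le D}2(D/j)^q\le(2e^q)^D=2^{\kappa t^{1/q}}$$
for a constant $\kappa$.

We may assume that $T$ is large. Put $t=T-a_*\kappa T^{1/q}>0$, and keep exactly the blocks with $\gamma(s)<t$. By Lemma 8, they consist of at most $H(t)2^{t/a_*}\le2^{T/a_*}$ cosine products. Since $p\ge2$ and $q>1$, the discarded blocks have total $L^2$ norm at most
$$\sum_{j\ge0}H(t+j+1)\,2^{-t-j}\le2^{\kappa t^{1/q}-t}\sum_{j\ge0}2^{\kappa(j+1)^{1/q}-j}\lesssim2^{-T}e^{CT^{1/q}}.$$
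The retained blocks satisfy $a_*|s|\le\gamma(s)<T$, so the construction in Steps 3 and 4 of Appendix B applies. This gives the approximation bound, and (6) gives the estimation bound.

**Lower bound.** Choose powers of two $A_1<A_2<\cdots$ and put $d_j=\lfloor A_j^{1/q}/2\rfloor$. Since $q>1$, we can make $A_j$ grow so fast that
$$d_{j+1}\ge2d_j\ge2,\qquad\sum_jd_j/A_j\le\tfrac12,\qquad A_j\sum_{k>j}d_k/A_k\le1.$$
Let $a$ list each $A_j$ exactly $d_j$ times, in increasing order. Then $a_*\ge2$. Also $a_i\ge i^q$, because $a_i=A_j$ implies $i\le2d_j$.

Fix a large $j$, and write $T=A_j$ and $d=d_j$. Let $\Lambda$ consist of the $2^d$ sequences $s$ with
$$s_i=T/a_i\ \text{ if }a_i<T,\qquad s_i\in\{0,1\}\ \text{ if }a_i=T,\qquad s_i=0\ \text{ if }a_i>T.$$
All of them satisfy $\gamma(s)\le T$. The integer $Q=\sum_{a_i\le T}T/a_i$ lies in $[T/a_*-1,\,T/a_*]$. The set $\Gamma=\bigcup_{s\in\Lambda}J_s$ has cardinality
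$$N=2^Q(3/2)^d\le4^Q\le2^T.$$
Take $n=4^T2^dN$. For independent uniform signs $\omega_l$ and a constant $0<\varepsilon\le1$, put
$$f_\omega=\varepsilon n^{-1/2}\sum_{l\in\Gamma}\omega_l\psi_l.$$

Recall that $\sum_{l\in J_s}\psi_l(x)^2=2^{|s|}$ for all $x$. By Cauchy–Schwarz, $\|f_\omega\|_\infty\le Nn^{-1/2}\le2^{-T/2}\le B_f$ for large $j$. Khintchine's inequality, $\mathrm E|\sum_l\omega_lc_l|^p\le C_p^p(\sum_lc_l^2)^{p/2}$ with $C_p\ge1$, gives
$$\mathrm E\|f_\omega\|_{\mathcal F^\gamma_{p,\theta}}\le2^T\sum_{s\in\Lambda}\mathrm E\|\delta_sf_\omega\|_p\le C_p\varepsilon\,2^Tn^{-1/2}\sum_{s\in\Lambda}2^{|s|/2}\le C_p\varepsilon\,2^T\sqrt{2^dN/n}=C_p\varepsilon.$$
Put $c_0=\frac14e^{-2/\sigma^2}$ and $\varepsilon=c_0/(2C_p)$. By Markov's inequality, $f_\omega$ violates Assumption 1 with probability at most $c_0/2$.

We finish with Assouad's argument. If $\omega$ and $\omega'$ differ in one sign, the Kullback–Leibler divergence between the two laws of the data is $n\|f_\omega-f_{\omega'}\|_2^2/(2\sigma^2)\le2/\sigma^2$. The two error probabilities of any test between laws at divergence $K$ sum to at least $\frac12e^{-K}$ (Tsybakov, 2009, Lemma 2.6). So for any estimator, guessing $\omega_l$ by the sign of $\langle\hat f,\psi_l\rangle$ gives an expected fraction of at least $c_0$ wrong signs.

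It follows that for some $\omega$ satisfying Assumption 1, this expected fraction is at least $c_0/2$. Each wrong sign contributes at least $\varepsilon^2/n$ to the squared error. The minimax risk is therefore $\gtrsim N/n=4^{-T}2^{-d}$.

Finally, put $\beta=2a_*/(2a_*+1)\ge4/5$. Since $n=4^T2^Q3^d\ge\frac12\,2^{(2+1/a_*)T}3^d$,
$$n^\beta\cdot4^{-T}2^{-d}\ge\tfrac12\big(3^{4/5}/2\big)^d.$$
Here $3^{4/5}>2$, and $d\gtrsim(\log n)^{1/q}$ because $n\le2^{4T}$. This proves the bound for all large $j$. ∎

## E General smoothness

Let $\gamma$ now be arbitrary. Take $\gamma'=\gamma$ if $\theta\le2$, and any $0\le\gamma'\le\gamma$ if $\theta>2$. Suppose that $|s|\le\alpha\gamma'(s)$ for all $s$, with $v\alpha<1$. For $T>0$, let $\Lambda=\{s:\gamma'(s)<T\}$. Suppose that $G=\sum_{s\in\Lambda}2^{|s|}$ is finite and that $\Lambda$ involves $d\ge1$ coordinates.

**Proposition 11.** *Let $m=\lceil T+\log_2G\rceil+4$, $L=14m^2$ and $1/r=(1/2-1/\theta)_+$. If $\|f\|_\infty\le B_f$, some $\tilde f\in\Phi(L,\,10dG,\,110d^2LG,\,2\max\{1,B_f\})$ in these $d$ coordinates satisfies*
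$$\|f-\tilde f\|_2\le\Big(2\cdot2^{-(1-v\alpha)T}\,\big\|(2^{\gamma'(s)-\gamma(s)})_{s\notin\Lambda}\big\|_{\ell^r}+2^{-T}\Big)\|f\|_{\mathcal F^\gamma_{p,\theta}}.$$

*Proof.* Letting $M\uparrow1$ in Lemma 8 gives $\|\delta_sf\|_2\le2\cdot2^{v|s|}\|\delta_sf\|_p$. For $s\notin\Lambda$ we have $v|s|\le\gamma'(s)-(1-v\alpha)T$. Orthogonality and Hölder's inequality therefore bound $\|\sum_{s\notin\Lambda}\delta_sf\|_2$ by the first term.

For $f\ne0$, put $A=\min\{B_f,\|f\|_{\mathcal F^\gamma_{p,\theta}}\}$. Then $|\langle f,\psi_l\rangle|\le2^{|s|/2}A$ for $l\in J_s$, so $A^{-1}\sum_{s\in\Lambda}\delta_sf$ is a sum of $G$ cosine products of order $m$. Apply Theorem 4 and multiply the output layer by $A$. The resulting error is at most $AG2^{-m}\le A2^{-T}$. ∎

For $\theta\le2$ the first term dominates, and this is Theorem 7 of [OS]. For $\theta>2$, their proof also produces the term $2^{-T}$ and then absorbs it into the first. We keep it, because that absorption is not valid for every pair $\gamma,\gamma'$.
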